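# Computing lower expectations with Kuznetsov's condition and joint assessments

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman described Kuznetsov's extension of two finitely generated marginal credal sets by finitely many linear inequalities. We describe the extension of arbitrary assessments on two variables, including assessments that involve both variables. The variables may take values in compact metric spaces, with assessments on continuous functions. The extension is given exactly by a family of polynomial "chain" inequalities, and Cozman's inequalities are the chains of length zero. For finite variables and finitely many assessments, we give a finite program based on chains of length at most $t$. It yields any lower expectation with error at most $\mathrm em/(t+\mathrm em)$ times the range of the function, where $m$ is the smaller number of values. The order $1/t$ is optimal for these programs. Exact inference is impossible in general: whether a lower expectation is positive is undecidable for variables with 21 values and two joint assessments.

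**Keywords.** Credal sets, Kuznetsov independence, natural extension, lower expectations, invariant cones, undecidability.

## 1 Introduction

A set of probability measures assigns to each function an interval $\mathbb E[\cdot]$ of expected values. Kuznetsov [5] calls $X$ and $Y$ independent when these intervals multiply:

$$\mathbb E[f(X)g(Y)]=\mathbb E[f(X)]\times\mathbb E[g(Y)]\quad\text{for all } f,g. \tag{1}$$

Cozman [2, Theorem 3] found the largest credal set that satisfies (1) and has given marginals, for finite variables and finitely generated marginals. It is cut out by the facets of the two marginals and by their pairwise products, so lower expectations come from a linear program. Cozman and de Campos [3] later treated several variables, proved that credal sets satisfying (1) contain the strong extension of their marginals, and gave an algorithm that combines column generation with nonlinear programming.

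Cozman's theorem assumes that all information besides (1) concerns one variable at a time. It does not cover a statement such as $P(X=Y)\ge 0.6$, and appending such statements to his linear program can give wrong answers. This paper removes the restriction.

Our main result (Section 4) describes the extension of any collection of assessments on two variables. Neither finiteness of the variables nor finite generation is needed. In Section 5 we show, for finite variables and finitely many assessments, that lower expectations can be approximated with an error bound that does not depend on the assessments. Section 6 shows that the order of this bound is optimal for our programs, and that no finite program can be constructed in general that gives the exact value.

To our knowledge these results are new. One of their ingredients has a counterpart in generalized probabilistic theories. There, alternating products of bipartite states and effects are known as entanglement swapping [4], and they have been used to prove that consistency of given states and effects is undecidable [6, 13]. In our problem the joint distribution is unknown and is optimized over, which calls for further arguments in Sections 5 and 6.

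## 2 Credal sets, assessments, extensions

Variables $X$ and $Y$ take values in compact metric spaces, and all functions are real and continuous. For finite variables this is no restriction on functions. A *credal set* is a nonempty, convex, weak\*-closed set of Borel probability measures. A joint credal set $K$ has marginals $K(X)$ and $K(Y)$, and gives intervals $\mathbb E[h]=[\underline E[h],\overline E[h]]$.

We write $f\cdot\mu=\int f\,d\mu$. For a joint distribution $p$, a function $h(X,Y)$ and a signed measure $\mu$ on the values of $X$:

- $pg$ is the signed measure defined by $f\cdot pg=E_p[f(X)g(Y)]$;
- $h^T\mu$ is the function $y\mapsto\int h(x,y)\,\mu(dx)$.

For finite variables these are ordinary matrix products, with rows of $p$ and $h$ indexed by the values of $X$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_i$ for the $i$th unit vector.

For a credal set $A$, let $D(A)=\{f: f\cdot a\ge0\text{ for all }a\in A\}$, and let $\mathbb R_+A$ be the set of nonnegative multiples of elements of $A$. Two standard consequences of the separation theorem are used.

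- **(S1)** If $f\cdot\mu\ge0$ for all $f\in D(A)$, then $\mu\in\mathbb R_+A$.
- **(S2)** Let $D_0$ be a closed convex cone of functions that contains all nonnegative functions. If the set $B$ of probability measures that are nonnegative on $D_0$ is nonempty, then $D(B)=D_0$.

An *assessment* states that some function has nonnegative lower expectation. A bound $\underline E[h]\ge\alpha$ is an assessment on $h-\alpha$. We are given three sets of assessed functions: a set $F$ of functions of $X$, a set $G$ of functions of $Y$, and a set $H$ of functions of $(X,Y)$, the *joint assessments*. Without loss of generality, the closed convex cones generated by $F$ and by $G$ contain all nonnegative functions. For finite variables we ensure this by listing the indicators of all values, up to positive factors.

A *model* is a credal set that satisfies (1) and all assessments. *Kuznetsov's extension* $\mathcal K$ is the union of all models, and

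$$\underline E_{\mathcal K}[h_0]=\inf_{p\in\mathcal K}E_p[h_0].$$

Thus $\underline E_{\mathcal K}[h_0]$ is the best lower bound that holds in every model, in the spirit of natural extension [12]. It is $+\infty$ if there is no model. When a largest model exists, it equals $\mathcal K$.

## 3 Kuznetsov's condition and products of marginals

Say that $p$ is *compatible* with credal sets $A$ and $B$ if $E_p[fg]\ge0$ for all $f\in D(A)$ and $g\in D(B)$. By (S1), this means

$$p\,D(B)\subseteq\mathbb R_+A. \tag{2}$$

The next lemma is essentially known; for finite variables see [2, 3]. It places $K$ between the minimal and maximal tensor products of Namioka and Phelps [9] (see [1] for when these coincide). We include a proof, which uses their argument on extreme marginals and McCormick's bounds on products [7].

**Lemma 1** *Let $A$ and $B$ be credal sets for $X$ and $Y$. A joint credal set $K$ has marginals $A,B$ and satisfies (1) if and only if all its elements are compatible with $A,B$ and it contains every product $a\otimes b$ with $a\in A$, $b\in B$.*

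*Proof.* Suppose that $K$ satisfies (1) and has marginals $A,B$. Compatibility is immediate. For any $f,g$ and small $\delta>0$,

$$\underline E[(1+\delta f)(1+\delta g)]=(1+\delta\underline E[f])(1+\delta\underline E[g]).$$

The terms of first order give $\underline E[f+g]=\underline E[f]+\underline E[g]$. So the pairs of marginals of elements of $K$ form a compact convex set with the same support function as $A\times B$, and this set equals $A\times B$.

Take an extreme point $a$ of $A$, any $b\in B$, and $p\in K$ with marginals $a,b$. If $0\le g\le1$, then $pg$ and $p(1-g)$ lie in $\mathbb R_+A$ and add up to $a$. Extremality gives $pg=(g\cdot b)a$, so $p=a\otimes b$. The Krein–Milman theorem now gives $a\otimes b\in K$ for all $a\in A$.

For the converse, compatibility with $g=1$ or $f=1$ and the presence of all products show that the marginals are $A,B$. Take $r_0<\underline E[f]$ and $r_1>\overline E[f]$, and put $\alpha_1=(f-r_0)/(r_1-r_0)$ and $\alpha_0=1-\alpha_1$. Then $\alpha_0,\alpha_1\in D(A)$ and $f=r_0\alpha_0+r_1\alpha_1$. Write $g=s_0\beta_0+s_1\beta_1$ in the same way. For $p\in K$,

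$$E_p[fg]=\sum_{i,j}r_is_j\,E_p[\alpha_i\beta_j]$$

is a convex combination of the numbers $r_is_j$. Letting $r_i,s_j$ tend to the endpoints of $\mathbb E[f]$ and $\mathbb E[g]$ gives $\mathbb E[fg]\subseteq\mathbb E[f]\times\mathbb E[g]$. The product measures give the reverse inclusion. □

So a joint assessment constrains every product of marginals, and not only the distribution of interest.

**Example 1** Take binary variables, with $P(X=Y=0)\ge1/4$ and $P(X=Y=1)\ge1/4$ as the only nontrivial assessments. Appending them to Cozman's linear program for vacuous marginals gives $\underline P(X\ne Y)=0$. But the uniform distribution is the only product that satisfies both assessments. By Lemma 1 it forms the only model, so the correct value is $1/2$.

If instead we assess $P(X=Y)=1$, the models are two single point masses. Then there is no largest model, and $\mathcal K$ is not convex. □

## 4 Characterizing Kuznetsov's extensions of joint assessments

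The *chain inequalities of length $s$* are

$$f\cdot p\,h_s^T\,p\,h_{s-1}^T\cdots p\,h_1^T\,p\,g\ \ge\ 0,\qquad f\in F,\quad g\in G,\quad h_1,\dots,h_s\in H. \tag{3}$$

Repetitions among the $h_i$ are allowed. If $(X_0,Y_0),\dots,(X_s,Y_s)$ are independent draws from $p$, the left side is

$$E\big[f(X_s)\,h_s(X_{s-1},Y_s)\cdots h_1(X_0,Y_1)\,g(Y_0)\big].$$

We can now state the main result.

**Theorem 1** *Let $X$ and $Y$ take values in compact metric spaces, and let $F,G,H$ be any sets of continuous assessments as in Section 2. A distribution $p$ belongs to $\mathcal K$ if and only if $E_p[h]\ge0$ for all $h\in H$ and the inequalities (3) hold for all $s\ge0$. In particular, $\mathcal K$ is compact.*

*Proof.* Let $p$ belong to a model with marginals $A,B$. Then $E_p[h]\ge0$ for $h\in H$. By Lemma 1 the model contains all products, so $(h^Ta)\cdot b\ge0$ for $a\in A$ and $b\in B$. That is,

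$$h^T(\mathbb R_+A)\subseteq D(B)\qquad(h\in H). \tag{4}$$

Start from $g\in G\subseteq D(B)$ and apply (2) and (4) alternately. This gives $p\,h_s^T\cdots p\,h_1^Tp\,g\in\mathbb R_+A$. As $F\subseteq D(A)$, we obtain (3).

Conversely, suppose that $p$ satisfies the stated inequalities. We construct a model that contains $p$. Let $D_0$ be the closed convex cone generated by all functions $h_s^Tp\cdots h_1^Tp\,g$ with $s\ge0$. It contains $G$, hence all nonnegative functions, and

$$h^Tp\,D_0\subseteq D_0\qquad(h\in H). \tag{5}$$

Let $C$ be the weak\* closure of $pD_0$. By (3), each element of $C$ is nonnegative on $F$, and is therefore a nonnegative measure.

Let $A$ be the set of probability measures in $C$. It contains the $X$-marginal $p1$ of $p$, and $C=\mathbb R_+A$. Let $B$ be the set of probability measures that are nonnegative on $D_0$. It contains the $Y$-marginal of $p$, because $1\cdot p\gamma\ge0$ for $\gamma\in D_0$. So $A$ and $B$ are credal sets, with $F\subseteq D(A)$ and $G\subseteq D(B)$.

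By (S2) we have $D(B)=D_0$. Hence $pD(B)\subseteq\mathbb R_+A$, and $p$ is compatible with $A,B$.

Fix $h\in H$ and $b\in B$. The map $\mu\mapsto(h^T\mu)\cdot b$ is weak\* continuous, and it is nonnegative on $pD_0$ by (5). It is therefore nonnegative on $A$. Thus $E_{a\otimes b}[h]\ge0$ for all $a\in A$ and $b\in B$.

Let $K$ be the closed convex hull of $p$ and all these products. Its elements are compatible with $A,B$ and satisfy the joint assessments. By Lemma 1, $K$ satisfies (1) and has marginals $A,B$. So $K$ is a model.

Finally, the left side of each inequality is weak\* continuous in $p$, so $\mathcal K$ is compact. □

If $H$ is empty, only the inequalities $E_p[fg]\ge0$ remain. Taking for $F$ and $G$ the facets of two finitely generated marginals, we recover [2, Theorem 3].

The cone $D_0$ is invariant under all the maps $h^Tp$. Generating such a cone from an orbit is a standard device in the study of common invariant cones [8].

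## 5 Computing lower expectations

From now on $X$ has $m$ values, $Y$ has $n\ge m$ values, and $F,G,H$ are finite. Theorem 1 may still give infinitely many constraints. We show that a distribution satisfying the short ones, together with some auxiliary constraints, can be moved into $\mathcal K$ by a small perturbation.

The key step is the following lemma. It turns positivity of products of at most $t$ maps into positivity of perturbed products of every length.

**Lemma 2** *Let $C\subseteq C'$ be convex cones, let $u$ be a linear functional that is nonnegative on $C'$, and let $c\in C$ and $\kappa>0$ satisfy*

$$x+\kappa\,u(x)\,c\in C\qquad\text{for all }x\in C'.$$

*Let $t\ge1$. Let $N_1,N_2,\dots$ be linear maps such that $N_j\cdots N_{i+1}C\subseteq C'$ whenever $1\le j-i\le t$. Put*

$$\varepsilon=\frac{\mathrm e\kappa}{t+\mathrm e\kappa},\qquad \Lambda x=(1-\varepsilon)x+\varepsilon\,u(x)\,c .$$

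*Then $\Lambda N_j\cdots\Lambda N_1\,C\subseteq C'$ for every $j$.*

*Proof.* Put $\theta=1-\varepsilon$, so that $\varepsilon=\mathrm e\kappa\theta/t$. Write $W_{j,i}=\theta^{j-i}N_j\cdots N_{i+1}$, with $W_{j,j}$ the identity. Take $x_0\in C$, and put $x_j=\Lambda N_jx_{j-1}$ and $z_j=u(N_jx_{j-1})$. Then

$$x_j=W_{j,j-1}x_{j-1}+\varepsilon z_jc.$$

Define $v_0=x_0$ and

$$v_j=\varepsilon z_jc+\frac1t\sum_{i=j-t}^{j-1}W_{j,i}v_i\qquad(j\ge1).$$

Here and below, terms with $i<0$ are zero. We have

$$x_j=\sum_{i=j-t+1}^{j}\Big(1-\frac{j-i}{t}\Big)W_{j,i}v_i. \tag{6}$$

Indeed, (6) holds for $j=0$. If it holds for $j-1$, then

$$W_{j,j-1}x_{j-1}=\sum_{i=j-t}^{j-1}\Big(1-\frac{j-1-i}{t}\Big)W_{j,i}v_i, \tag{7}$$

and adding $\varepsilon z_jc$ gives (6) for $j$.

By (6), it suffices to prove that every $v_j$ lies in $C$. We prove by induction on $j\ge1$ the stronger statement

$$\varepsilon z_jc+\frac1t\sum_{i\in J}W_{j,i}v_i\in C\qquad\text{for every }J\subseteq\{j-t,\dots,j-1\}. \tag{8}$$

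Fix $j$ and assume (8) for smaller indices, so that $v_0,\dots,v_{j-1}\in C$. For $j-t\le l\le j-1$ put

$$\mu_l=u(W_{j,l}v_l)\ge0,\qquad \sigma_l=\mu_{j-t}+\dots+\mu_l.$$

We claim that $\mu_l\ge\sigma_{l-1}/t$ for $j-t<l\le j-1$. This is clear if $l\le0$. If $l\ge1$, statement (8) for $l$, with $J=\{l-t,\dots,j-t-1\}$, says that

$$v_l-\frac1t\sum_{i=j-t}^{l-1}W_{l,i}v_i\in C.$$

Applying $W_{j,l}$ and then $u$ proves the claim. Hence $\sigma_{l-1}\le\rho\,\sigma_l$, where $\rho=t/(t+1)$.

Now apply $u$ to (7):

$$\theta z_j=\sigma_{j-1}-\frac1t\sum_{l=j-t}^{j-2}\sigma_l\ \ge\ \sigma_{j-1}\Big(1-\frac1t\sum_{s=1}^{t-1}\rho^s\Big)=\rho^{\,t-1}\sigma_{j-1}\ \ge\ \frac{\sigma_{j-1}}{\mathrm e}.$$

Given $J$, the vector $x=\sum_{i\in J}W_{j,i}v_i$ lies in $C'$, and $u(x)\le\sigma_{j-1}\le\mathrm e\theta z_j$. Thus $\kappa u(x)/t\le\varepsilon z_j$, and

$$\varepsilon z_jc+\frac xt=\frac1t\big(x+\kappa u(x)c\big)+\Big(\varepsilon z_j-\frac{\kappa u(x)}t\Big)c\ \in\ C.$$

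This proves (8). □

To keep $\kappa$ independent of the assessments, we factor $p$ through an unknown simplex. The *program of order $t$* has two unknowns: an $m\times m$ matrix $S$ whose columns are probability vectors, and a real $m\times n$ matrix $Q$ whose entries add up to one. Put $N_h=Qh^TS$. The constraints are

$$h\cdot SQ\ge0\quad(h\in H),\qquad\qquad \phi\cdot N_{h_s}\cdots N_{h_1}\gamma\ge0, \tag{9}$$

for all $0\le s\le t$, all $h_1,\dots,h_s\in H$, and all

$$\phi\in\{S^Tf:f\in F\}\cup\{\mathbf 1+\mathbf 1_i: i\le m\},\qquad \gamma\in\{Qg:g\in G\}\cup\{\mathbf 1_i:i\le m\}.$$

The choices $\phi=S^Tf$ and $\gamma=Qg$ give the chain inequalities of length at most $t$ for $p=SQ$. In particular, $SQ$ is a probability distribution. Let $L_t[h_0]$ be the infimum of $h_0\cdot SQ$ subject to (9).

**Theorem 2** *For finite variables, finitely many assessments, any function $h_0$ and any $t\ge1$,*

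$$L_t[h_0]\ \le\ \underline E_{\mathcal K}[h_0]\ \le\ L_t[h_0]+\frac{\mathrm em}{t+\mathrm em}\,(\max h_0-\min h_0).$$

*The program is infeasible exactly when there is no model.*

*Proof.* We first show that every $p\in\mathcal K$ equals $SQ$ for a feasible pair. Let $p$ belong to a model with marginals $A,B$, where $A$ has dimension $r-1$. Choose $a_1,\dots,a_r\in A$ spanning a simplex of largest volume, as in the classical construction of Auerbach bases. These vectors form a basis of the linear span of $A$. For $\mu$ in that span, let $\lambda(\mu)\in\mathbb R^m$ list the coordinates of $\mu$, followed by zeros.

For $a\in A$, the entries of $\lambda(a)$ add up to one. They also lie in $[-1,1]$, because replacing $a_i$ by $a$ multiplies the volume by $|\lambda_i(a)|$.

Let $S$ have columns $a_1,\dots,a_r,a_1,\dots,a_1$. The columns of $p$ lie in $\mathbb R_+A$ by (2), and we obtain $Q$ by applying $\lambda$ to each of them. Then $SQ=p$, so $h\cdot SQ\ge0$ for $h\in H$. Consider the cone

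$$Z=\{x\in\mathbb R^m:\ Sx\in\mathbb R_+A,\ \ (\mathbf 1+\mathbf 1_i)\cdot x\ge0\text{ for all }i\}.$$

It contains every $\mathbf 1_i$ and the set $\lambda(\mathbb R_+A)$, hence every $Qg=\lambda(pg)$. For $x\in Z$, relations (2) and (4) give $N_hx=\lambda(p\,h^TSx)\in Z$. Every $\phi$ is nonnegative on $Z$. So (9) holds, and the first inequality follows.

Now take any feasible $S,Q$. Let $C$ be the cone generated by the vectors $\gamma$, and let $C'=\{x:\phi\cdot x\ge0\text{ for all }\phi\}$. By (9), $C\subseteq C'$, and every product of at most $t$ matrices $N_h$ maps $C$ into $C'$.

Put $u(x)=\mathbf 1\cdot x$ and $c=\mathbf 1/m\in C$. The vectors $\mathbf 1+\mathbf 1_i$ add up to $(m+1)\mathbf 1$, so $u$ is nonnegative on $C'$. For $x\in C'$, the vector $x+m\,u(x)c$ has entries $(\mathbf 1+\mathbf 1_i)\cdot x\ge0$, so it lies in $C$. Thus Lemma 2 applies, with $\kappa=m$, to any sequence of matrices $N_h$.

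With $\varepsilon$ and $\Lambda$ as in that lemma, define

$$p'=S\Lambda Q=(1-\varepsilon)\,SQ+\varepsilon\,(Sc)\otimes b,$$

where $b=Q^T\mathbf 1$ is the $Y$-marginal of $SQ$. This is a probability distribution. For $h\in H$,

$$h\cdot p'=(1-\varepsilon)\,h\cdot SQ+\varepsilon\,u(N_hc)\ge0.$$

Also $\Lambda Qg\in C$ for $g\in G$. So Lemma 2 gives, for every $s$,

$$f\cdot p'h_s^T\cdots p'h_1^Tp'g=(S^Tf)\cdot\Lambda N_{h_s}\cdots\Lambda N_{h_1}(\Lambda Qg)\ \ge\ 0.$$

By Theorem 1, $p'\in\mathcal K$. Finally, $h_0\cdot p'\le h_0\cdot SQ+\varepsilon(\max h_0-\min h_0)$. □

The program has $m^2+mn$ unknowns for every $t$, and its constraints have degree at most $2t+2$. Feasibility of $k$ polynomial inequalities of degree $d$ in $v$ unknowns, with integer coefficients, can be decided in time $(kd)^{O(v)}$ times a polynomial in the bit length of the coefficients [10].

For rational data, take $t=\lceil 6m/\delta\rceil$ and bisect on the objective. This gives $\underline E_{\mathcal K}[h_0]$ within $\delta(\max h_0-\min h_0)$. The running time is at most exponential in a polynomial of the input size and $1/\delta$. It is polynomial in both when $m$ and $n$ are fixed and there is one joint assessment.

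## 6 Limits on computation with Kuznetsov's extensions

To obtain lower bounds we need to control the optimal $p$. Assessments cannot simply prescribe it, because they must also hold for products of marginals. We use the objective function instead.

Let $\Phi$ be a finite set of row vectors and $\Gamma$ a finite set of column vectors in $\mathbb Q^d$, with $d\ge2$. Assume that:

1. $\phi\gamma\ge0$ for all $\phi\in\Phi$ and $\gamma\in\Gamma$;
2. $\Phi$ contains vectors $\phi_0,\dots,\phi_d$, any $d$ of which are linearly independent;
3. for each $i$, the set $\Gamma_i=\{\gamma\in\Gamma:\phi_i\gamma=0\}$ spans the kernel of $\phi_i$.

Both sets then span the space. Choose rational invertible matrices $U$ and $V$ such that the rows of $U$ are positive multiples of elements of $\Phi$ and the columns of $V$ belong to $\Gamma$. Given rational matrices $M_1,\dots,M_k$, put $M_0=\sum_i\sum_{\gamma\in\Gamma_i}\gamma\phi_i$. For variables with $d$ values, define

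$$F=\{(\phi U^{-1})^T:\phi\in\Phi\},\qquad G=\{V^{-1}\gamma:\gamma\in\Gamma\},\qquad h_j^T=V^{-1}M_jU^{-1}.$$

Take $H=\{h_1,\dots,h_k\}$ and objective $h_0$. The sets $F$ and $G$ contain positive multiples of all indicators.

The matrix $UV$ is nonnegative and nonzero. Put $\tau=1/(\mathbf 1^TUV\mathbf 1)$, and write each distribution as $p=\tau UTV$. The choice $T=I$ gives a distribution $p_I$. By Theorem 1, $p\in\mathcal K$ if and only if

$$\operatorname{tr}(M_jT)\ge0\quad\text{and}\quad\phi\,TM_{j_s}T\cdots M_{j_1}T\gamma\ge0 \tag{10}$$

for all $\phi\in\Phi$, $\gamma\in\Gamma$, $s\ge0$ and $j,j_1,\dots,j_s\in\{1,\dots,k\}$. Let $\|\cdot\|$ denote the largest absolute entry of a matrix.

**Lemma 3** *We have $E_{p_I}[h_0]=0$. There is $c_0>0$, depending only on $\Phi,\Gamma,U,V$ and the choice of the $\phi_i$, such that $E_p[h_0]\ge c_0\|T-I\|$ for all $p\in\mathcal K$.*

*Proof.* For any $p$, we have $E_p[h_0]=\tau\sum_i\sum_{\gamma\in\Gamma_i}\phi_iT\gamma$. This vanishes for $T=I$. For $p\in\mathcal K$ all terms are nonnegative, so $E_p[h_0]=\tau\,\nu(T-I)$, where

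$$\nu(\Delta)=\sum_i\sum_{\gamma\in\Gamma_i}|\phi_i\Delta\gamma|.$$

If $\nu(\Delta)=0$, assumption 3 gives $\phi_i\Delta=\lambda_i\phi_i$ for some numbers $\lambda_i$. By assumption 2, the $\phi_i$ satisfy a linear relation that is unique up to scale and has no zero coefficient. Hence all $\lambda_i$ are equal, and $\Delta$ is a multiple of $I$.

It follows that $\nu$ is a norm on the subspace $\{\Delta:\mathbf 1^TU\Delta V\mathbf 1=0\}$. This subspace contains $T-I$, and all norms on it are equivalent. □

We first show that the rate in Theorem 2 is optimal.

**Theorem 3** *There are a constant $c_1>0$ and a function $h_0$ of two ternary variables with the following property. For every $t\ge1$ there is a finite set of assessments, only one of them joint, that has a model and satisfies*

$$L_t[h_0]\le0,\qquad \underline E_{\mathcal K}[h_0]\ge c_1/t.$$

*Proof.* Take $d=3$ and the cone $Z=\{\xi:|\xi_1|+|\xi_2|\le\xi_0\}$. Let $\Phi$ consist of the four vectors $(1,\pm1,\pm1)$, which serve as $\phi_0,\dots,\phi_3$, and of the rows of $3U$, where

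$$U=\frac13\begin{pmatrix}1&0&1\\1&1&-\frac12\\1&-1&-\frac12\end{pmatrix},\qquad V=\begin{pmatrix}1&1&1\\0&\frac12&-\frac12\\1&-\frac12&-\frac12\end{pmatrix}.$$

Let $\Gamma$ consist of the six vectors $(1,0,\pm1)^T$ and $(1,\pm\frac12,\pm\frac12)^T$. Then $Z$ is the set where all elements of $\Phi$ are nonnegative, $\Gamma\subseteq Z$, and assumptions 1–3 hold. Also $\mathbf 1^TU=(1,0,0)$ and $\tau=1/3$.

Use the single matrix $M=\operatorname{diag}(1,1+\delta,0)$, with $\delta=1/(2t)$. The choice $T=\operatorname{diag}(1,0,0)$ gives a distribution satisfying (10), so there is a model.

Take $S=UV$ and $Q=I/3$. Then the columns of $S$ are probability vectors, $SQ=p_I$, and $N_{h_1}=V^{-1}MV/3$. The first constraint in (9) holds because $\operatorname{tr}M>0$. Up to positive factors, the other constraints require

$$\phi\xi\ge0\quad(\phi\in\Phi)\qquad\text{and}\qquad(\mathbf 1+\mathbf 1_i)\cdot V^{-1}\xi\ge0$$

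for vectors $\xi=M^s\gamma$ with $\gamma\in\Gamma$ and $s\le t$. These vectors lie in $Z$, because $(1+\delta)^t<2$. The entries of $V^{-1}\xi$ are $(\xi_0+2\xi_2)/3$ and $(\xi_0-\xi_2)/3\pm\xi_1$. They add up to $\xi_0$, and each is at least $-\xi_0$ on $Z$. So the pair is feasible, and $L_t[h_0]\le0$.

Now let $p\in\mathcal K$, and suppose that $\eta=\|T-I\|<\delta/15$. By (10), all vectors $(TM)^sT(1,\frac12,\frac12)^T$ lie in $Z$. For $s=0$, the coordinate $\xi_0$ is positive and

$$\frac{\xi_1}{\xi_0}\ge\frac{1/2-2\eta}{1+2\eta}\ge\frac14.$$

If $\xi\in Z$ has $\xi_0=1$ and $\xi_1\ge1/4$, then $\|M\xi\|_1\le3$. Hence

$$|(TM\xi)_0-1|\le3\eta,\qquad (TM\xi)_1\ge(1+\delta)\xi_1-3\eta\ge(1+\delta-12\eta)\,\xi_1.$$

So each application of $TM$ multiplies the ratio $\xi_1/\xi_0$ by at least $(1+\delta-12\eta)/(1+3\eta)>1$. This is impossible, as the ratio is at most one on $Z$. Thus $\|T-I\|\ge1/(30t)$, and Lemma 3 gives the result with $c_1=c_0/30$. □

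In particular, no fixed bound on the length of chains suffices in Theorem 1, even for ternary variables and one joint assessment.

For the last result we use a theorem of Rote [11, Theorem 1(c)] on probabilistic automata, stated here for column vectors. Given two rational column-stochastic $18\times18$ matrices $P_1,P_2$ and a rational probability vector $v$, it is undecidable whether

$$(P_{j_s}\cdots P_{j_1}v)_1\le1/18\qquad\text{for all }s\ge0\text{ and all }j_1,\dots,j_s\in\{1,2\}. \tag{11}$$

**Theorem 4** *Let $X$ and $Y$ have 21 values each. Given a rational function $h_0$ and finitely many rational assessments, two of them joint, it is undecidable whether $\underline E_{\mathcal K}[h_0]>0$. This remains so when a model is known to exist and $\underline E_{\mathcal K}[h_0]\ge0$.*

*Proof.* Take $P_1,P_2,v$ as above. We may assume $v_1\le1/18$, since otherwise (11) fails. Write vectors of $\mathbb R^{21}$ as $\xi=(\xi_0,x,w)\in\mathbb R\times\mathbb R^{18}\times\mathbb R^2$. Choose distinct rational points $w_0,\dots,w_{21}$ on the unit circle, and put

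$$\phi_i\xi=\xi_0+a_i\cdot x-w_i\cdot w,$$

where $a_i=\mathbf 1_i$ for $1\le i\le18$, $a_{19}=a_{20}=a_{21}=0$, and $a_0=\eta\mathbf 1$.

No three of the points $w_i$ are collinear, so $\phi_1,\dots,\phi_{21}$ form a basis. In this basis, the first 18 coordinates of $\phi_0$ equal $\eta$. The last three are affine functions of $\eta$. At $\eta=0$ they are the barycentric coordinates of $w_0$ with respect to $w_{19},w_{20},w_{21}$, which are nonzero. Fix a rational $\eta\in(0,1)$ for which all coordinates are nonzero. Then assumption 2 holds. Let $\Phi$ consist of the $\phi_i$ and of $\phi_*$, where $\phi_*\xi=\xi_0/18-x_1$.

At the vector $(1,0,w_i)$, the functional $\phi_i$ vanishes and every $\phi_j$ with $j\ne i$ is positive. So near this vector we can choose a rational basis of the kernel of $\phi_i$ whose elements satisfy

$$\xi_0=1,\qquad \|x\|_1\le1/18,\qquad \phi_j\xi>0\quad(j\ne i).$$

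Let $\Gamma$ consist of these bases, for $i=0,\dots,21$, and of $\gamma_*=(1,v,0)$. Assumptions 1 and 3 hold. Choose any admissible $U,V$, and put

$$M_j(\xi_0,x,w)=(\xi_0,P_jx,0)\qquad(j=1,2).$$

A suitable positive multiple of $\operatorname{diag}(1,0,\dots,0)$ gives a distribution satisfying (10), so there is a model. By Lemma 3 and compactness of $\mathcal K$, we have $\underline E_{\mathcal K}[h_0]\ge0$, with equality if and only if $p_I\in\mathcal K$.

It remains to examine (10) for $T=I$. The traces are positive, and the inequalities with $s=0$ hold by assumption 1. For $s\ge1$ and $\gamma=(1,x,w)\in\Gamma$,

$$M_{j_s}\cdots M_{j_1}\gamma=(1,x',0),\qquad\|x'\|_1\le\|x\|_1\le1.$$

Every $\phi_i$ is nonnegative on this vector. So is $\phi_*$ if $\gamma\ne\gamma_*$, because then $\|x'\|_1\le1/18$. The remaining inequalities, for $\phi_*$ and $\gamma_*$, are those of (11). Thus $\underline E_{\mathcal K}[h_0]=0$ if and only if (11) holds. □

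The first-order theory of the real numbers is decidable [10]. Hence no algorithm can turn arbitrary finite assessments into a finite linear or polynomial program, with rational coefficients, whose value is $\underline E_{\mathcal K}[h_0]$. Auxiliary unknowns do not help.

## 7 Conclusion

The product inequalities of [2] are the first level of a family that describes Kuznetsov's extension for all assessments on two variables. Without joint assessments, that level is the whole family. With them, for finite variables and finitely many assessments, the programs (9) converge at the uniform rate $1/t$. In general they cannot be replaced by an exact finite program.

All of our results concern two variables and the unconditional condition (1). The proof of Theorem 1 constructs both marginals from one invariant cone, and we do not have an analogue for three or more variables. We also leave open whether positivity of a lower expectation is decidable when there is a single joint assessment.
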